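\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{The Exact Weak-Coupling Threshold for a Class of Scalar Mean-Field FBSDEs with Partial Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Nie and Wu treat partial information mean-field games through a mean-field forward-backward stochastic differential equation with conditional expectations. Under a dissipativity condition, they prove well-posedness whenever the coupling is below a level independent of the horizon. This paper finds the exact condition for scalar equations whose driver does not involve the filter of the observed martingale integrand, and does not involve both that integrand and the filter of the unobserved one. The scalar consistency systems of the game belong to this class. The sum of squares produced by the discounting method is replaced by the maximum of three rates, computed from stationary reflected diffusions. In the simplest case the improvement is a factor $2/\pi$. At and beyond the threshold, when the driver may depend on the state and its mean, we construct linear equations with random coefficients that have no solution. We also determine the exponential rate at which the admissible coupling then decays. As an application, the solvability range of an inter-bank model is enlarged. A final example shows that the Riccati feedback in the March 2022 version of their paper need not be asymptotically Nash when the control enters the unobserved noise.
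\end{abstract}

\section{Introduction}

In a linear-quadratic mean-field game with constrained controls, the equilibrium is described by a nonlinear mean-field forward-backward stochastic differential equation (MF-FBSDE). If the agents observe only part of the noise, conditional expectations appear as well. Equilibria are then available only for those parameters for which this equation can be solved.

The contraction method for FBSDEs goes back to Antonelli \cite{A}. Pardoux and Tang \cite{PT} used exponentially discounted norms to show that sufficient dissipativity and weak coupling give well-posedness on every horizon; see also Bender and Zhang \cite{BZ}. Hu, Huang and Nie \cite{HHN} brought this method to constrained mean-field games. Li, Nie and Wu \cite[Theorem 3.2]{LNW} extended it to partial information. With the constants of Section \ref{sec:form}, their condition is $\lambda_1+\lambda_2+\Lambda_0<0$, where
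\begin{equation}\label{L0}
\Lambda_0=\rho_1+\mu_3+\tfrac12\big[(\mu_4+\mu_5)^2+(\mu_6+\mu_7)^2+w_1^2+w_2^2+\kappa_1^2+\kappa_2^2\big].
\end{equation}
All references to \cite{LNW} concern its March 2022 version.

For scalar equations without mean-field terms, Ma, Wu, Zhang and Zhang \cite{MWZZ} obtain finer criteria by comparing a characteristic backward equation with an ODE. Multidimensional decoupling fields are studied in \cite{FI,HRT}. Comparison can fail when a driver depends on the mean of the martingale integrand \cite{BLP}, and mean-field interaction can destroy uniqueness even with nondegenerate noise \cite{CD}. We know of no earlier determination of the scalar threshold when mean-field terms act through the noise. The next example indicates why it should differ from \eqref{L0}.

\begin{example}\label{ex}
Let $dU_t=\mu\,\E|U_t|\,dB_t$, where $B$ is a Brownian motion and $U_0$ is an independent centred Gaussian variable. Discounting uses $(\E|U_t|)^2\le\E U_t^2$ and bounds the growth rate of $\E|U_t|$ by $\mu^2/2$. But $U_t$ is Gaussian, so $(\E|U_t|)^2=\frac2\pi\E U_t^2$, and the rate is $\mu^2/\pi$. By Tanaka's formula, all of this growth comes from local time at zero.
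\end{example}

We show that this mechanism describes the worst case. Our contributions, of which the first two concern scalar equations under the structural condition (A6), are as follows.
\begin{itemize}
\item We replace $\Lambda_0$ by the explicit constant $\Lambda_*\le\Lambda_0$ of \eqref{Lstar}. The inequality is strict whenever $w_2+\kappa_2+\mu_7>0$. The proof estimates the product of the forward variation and an adjoint process in $L^1$, instead of estimating each in $L^2$.
\item We prove that $\Lambda_*$ is optimal when $\mu_1,\mu_2>0$, including the case of equality. If $\chi=\lambda_1+\lambda_2+\Lambda_*\ge0$, the largest admissible coupling on $[0,T]$ tends to zero and equals $e^{-\chi T+o(T)}$.
\item For the inter-bank model of \cite{LNW} with small control coefficients, we weaken the condition $2A<a-3C^2$ to $2A<\min\{a,2a-C^2\}$. We also show that the Riccati feedback of \cite[Theorems 3.5 and 3.6]{LNW} cannot in general replace the Hamiltonian system.
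\end{itemize}

Section \ref{sec:form} formulates the problem and Section \ref{sec:main} solves it. Section \ref{sec:app} treats the inter-bank model, and Section \ref{sec:con} concludes. The Appendix contains the conditional $L^2$ estimates.

\section{Problem Formulation}\label{sec:form}

Let $W$ and $\tW$ be independent $d$-dimensional Brownian motions with augmented filtration $(\F_t)$. Write $\hE$ for conditional expectation given the whole path of $W$. On $\F_t$-measurable variables it coincides with the filter $\E[\,\cdot\,|\F^W_t]$. We consider
\begin{equation}\label{MF}
\left\{\begin{aligned}
dX_t&=b(t,\Theta_t)dt+\sigma(t,\Theta_t)dW_t+\widetilde\sigma(t,\Theta_t)d\tW_t,&X_0&=x,\\
dY_t&=-f(t,\Theta_t)dt+Z_tdW_t+\tZ_td\tW_t,&Y_T&=g(X_T,\E X_T),
\end{aligned}\right.
\end{equation}
where $X$ and $Y$ are real valued, $V=(Y,Z,\tZ)$ and $\Theta=(X,\E X,V,\hE V)$. Solutions are adapted and square integrable.

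The coefficients may be random. They are progressively measurable ($g$ is $\F_T$-measurable) and continuous in $(x,\alpha,v,\hat v)$, where $v=(y,z,\tilde z)$ and $\hat v=(\hat y,\hat z,\hat{\tilde z})$. The symbol $\Delta$ denotes a difference. All constants below except $\lambda_1,\lambda_2$ are nonnegative.

\smallskip
(A1) $\Delta x\,\Delta b\le\lambda_1|\Delta x|^2$ if only $x$ varies, and $\Delta y\,\Delta f\le\lambda_2|\Delta y|^2$ if only $y$ varies.

(A2) For some $\rho$, $|b|\le|b_{|x=0}|+\rho(1+|x|)$ and $|f|\le|f_{|y=0}|+\rho(1+|y|)$. For fixed $x$ and fixed $y$, respectively,
\begin{align*}
|\Delta b|&\le\rho_1|\Delta\alpha|+\theta(|\Delta v|+|\Delta\hat v|),\\
|\Delta f|&\le\mu_1|\Delta x|+\mu_2|\Delta\alpha|+\mu_3|\Delta\hat y|+\mu_4|\Delta z|+\mu_5|\Delta\hat z|+\mu_6|\Delta\tilde z|+\mu_7|\Delta\hat{\tilde z}|.
\end{align*}

(A3) $|\Delta\sigma|^2\le w_1^2|\Delta x|^2+w_2^2|\Delta\alpha|^2+\theta^2(|\Delta v|^2+|\Delta\hat v|^2)$, and likewise for $\widetilde\sigma$ with $\kappa_1,\kappa_2$ in place of $w_1,w_2$.

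(A4) $|\Delta g|^2\le\rho_8^2|\Delta x|^2+\rho_9^2|\Delta\alpha|^2$.

(A5) The coefficients evaluated at the origin are square integrable.

\smallskip
These are the assumptions of \cite{LNW} in dimension one, with the small coupling constants collected into one number $\theta$. We add the following condition.

\smallskip
(A6) $\mu_5=0$ and $\mu_4\mu_7=0$.

\begin{remark}
The Hamiltonian consistency system of \cite{LNW} has $\mu_5=\mu_7=0$, so it satisfies (A6). So does every equation in which $W$ does not appear. In that case $\hE$ is the ordinary expectation, and the means of all unknowns may enter the driver.
\end{remark}

For a given $V$ and a square-integrable initial value, the forward equation has a unique solution. For a given $X$ and a square-integrable terminal value, so does the backward equation. The suprema of $|X|$ and $|Y|$ are square integrable. We take these facts from \cite[Appendix A]{LNW} and \cite{DP}.

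\smallskip
\textbf{Problem (WC).} Fix all constants except $\rho$ and $\theta$. Let $\theta^*(T)$ be the supremum of those $\theta$ for which every equation satisfying (A1)--(A5), with any $\rho$ and $x$, has a unique solution on $[0,T]$. Determine the behaviour of $\theta^*(T)$ as $T\to\infty$.

\smallskip
In this notation, \cite[Theorem 3.2]{LNW} says that $\theta^*(T)>0$ for every $T$, and that $\inf_T\theta^*(T)>0$ if $\lambda_1+\lambda_2+\Lambda_0<0$.

\section{The Exact Threshold for Problem (WC)}\label{sec:main}

\subsection{The Growth Exponent and the Main Result}

Let $\nu\ge0$ and $q(x)=q_2x^2+2q_1x+q_0$, with $q_i\ge0$ and $q_1^2\le q_0q_2$. Write $q(x,m)=q_2x^2+2q_1xm+q_0m^2$. If $q_0>0$, set
\[
e_\gamma(x)=\exp\int_0^x\frac{2(\nu-\gamma y)}{q(y)}\,dy.
\]
For $\gamma>0$, let $\pi_\gamma$ be the law on $[0,\infty)$ with density proportional to $e_\gamma/q$, and let $\bar\pi(\gamma)$ be its mean. This is the stationary law of the diffusion with drift $\nu-\gamma y$ and volatility $\sqrt{q(y)}$, reflected at zero.

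\begin{lemma}\label{root}
Let $q_0>0$. The laws $\pi_\gamma$ are well defined and stochastically decreasing in $\gamma$, and $\bar\pi$ is finite and continuous. The equation $\bar\pi(\gamma)=1$ is equivalent to
\begin{equation}\label{gam}
2(\gamma-\nu)\int_0^\infty\frac{e_\gamma(x)}{q(x)}\,dx=1
\end{equation}
and has exactly one root $\gamma_*>0$. We have $\bar\pi<1$ on $(\gamma_*,\infty)$, and $\bar\pi(\gamma)-1\ge c(\gamma_*-\gamma)$ on $[\gamma_*/2,\gamma_*]$ for some $c>0$. Moreover $\gamma_*<\nu+q(1)/2$.
\end{lemma}

\begin{proof}
We have $e_\gamma'=2(\nu-\gamma x)e_\gamma/q$ and $e_\gamma(\infty)=0$. Hence $(1+x)e_\gamma/q$ is integrable, and integration gives $\gamma\bar\pi(\gamma)=\nu+(2\int e_\gamma/q)^{-1}$. This proves the equivalence with \eqref{gam}.

Write $e_\gamma=e_0e^{-\gamma h}$, where $h(x)=\int_0^x2y/q(y)\,dy$ increases to infinity. The likelihood ratios are monotone, which gives the stochastic order. The difference $\bar\pi(\gamma)-1$ is a positive continuous multiple of
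\[
\psi(\gamma)=\int_0^\infty(x-1)e^{-\gamma(h(x)-h(1))}\frac{e_0(x)}{q(x)}\,dx .
\]
Since $he^{-\delta h}$ is bounded for each $\delta>0$, we may differentiate under the integral. As $(x-1)(h(x)-h(1))>0$ for $x\ne1$, the derivative $\psi'$ is continuous and negative. Monotone convergence gives $\psi(0+)=\infty$ and $\psi(\infty)=-\infty$. The assertions about the root follow.

The last inequality is clear if $2\gamma_*\le q_2$. Otherwise $\pi_{\gamma_*}$ has a finite second moment $S>1$, and $xe_{\gamma_*}(x)\to0$. Integrating $(xe_{\gamma_*})'$ gives $(2\gamma_*-q_2)S=2\nu+2q_1+q_0$, and the inequality follows.
\end{proof}

Define $\gamma(\nu,q)=\gamma_*$ if $q_0>0$, and $\gamma(\nu,q)=\nu$ if $q_0=0$. The forward and backward exponents are
\[
\gamma_f=\gamma\big(\rho_1,\,(w_1^2+\kappa_1^2)x^2+w_2^2+\kappa_2^2\big),\qquad
\gamma_b=\gamma\big(\mu_3,\,(\mu_6x+\mu_7)^2\big).
\]
We put
\begin{equation}\label{Lstar}
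\Lambda_*=\max\big\{w_1\mu_4+\kappa_1\mu_6,\ \ w_1\mu_4+\gamma_b,\ \ \gamma_f+\gamma_b\big\},\qquad
\chi=\lambda_1+\lambda_2+\Lambda_* .
\end{equation}

\begin{theorem}\label{main}
Consider Problem \textup{(WC)} for the scalar equation \eqref{MF}, and let \textup{(A6)} hold.

\textup{(i)} If $\chi<0$, then $\inf_{T>0}\theta^*(T)>0$.

\textup{(ii)} If $\chi\ge0$, then for each $\eps>0$ there is $c_\eps>0$ such that $\theta^*(T)\ge c_\eps e^{-(\chi+\eps)T}$ for all $T$.

\textup{(iii)} If $\mu_1,\mu_2>0$, there is a constant $K$ with the following property. For every $T>1$, some linear equation with bounded random coefficients satisfies \textup{(A1)--(A5)} with
\[
\theta\le K\Big(\int_0^{T-1}e^{\chi t}dt\Big)^{-1},
\]
has no solution for $x\ne0$, and has infinitely many solutions for $x=0$.

Consequently, if $\mu_1,\mu_2>0$, then $\inf_T\theta^*(T)>0$ if and only if $\chi<0$, and
\[
\lim_{T\to\infty}T^{-1}\log\theta^*(T)=-\max\{\chi,0\}.
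\]
\end{theorem}

\begin{remark}
Lemma \ref{root} and the inequality $2ab\le a^2+b^2$ give $\Lambda_*\le\Lambda_0$, strictly if $w_2+\kappa_2+\mu_7>0$. The first entry in \eqref{Lstar} is the cross term already present in the dominating ODE of \cite{MWZZ}. The other two are due to the mean-field terms.

For $\nu=0$ and constant $q$, equation \eqref{gam} gives $\gamma_*=q_0/\pi$. Thus, if $w_2,\kappa_2,\mu_7$ are the only nonzero constants in \eqref{L0}, the exact condition is
\[
2(\lambda_1+\lambda_2)<-\frac2\pi\,(w_2^2+\kappa_2^2+\mu_7^2).
\]
The condition of \cite{LNW} has $1$ in place of $2/\pi$.
\end{remark}

\subsection{Growth of the First Moment}

We show that $\gamma(\nu,q)$ is the largest growth rate in a general version of Example \ref{ex}. In both directions, reflection is approximated by a penalizing drift.

\begin{lemma}\label{pen}
Let $q_0>0$ and $\gamma>0$. Let $\varsigma:\R\to(0,\infty)$ be Lipschitz and equal to $\sqrt q$ on $[0,\infty)$. Let $p_k\ge0$ be Lipschitz and nonincreasing, with $p_k\to0$ on $(0,\infty)$ and $p_k\to\infty$ on $(-\infty,0)$. Then
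\begin{equation}\label{aux}
dy_t=(\nu-\gamma y_t+p_k(y_t))dt+\varsigma(y_t)dB_t
\end{equation}
has an invariant law $\pi^k_\gamma$, and $\int\phi\,d\pi_\gamma^k\to\int\phi\,d\pi_\gamma$ for continuous $\phi$ of linear growth. The solution started at $x$ satisfies
\begin{equation}\label{contr}
-e^{-\gamma t}\int(y-x)^+d\pi^k_\gamma\ \le\ \E y^x_t-\int y\,d\pi_\gamma^k\ \le\ e^{-\gamma t}\int(x-y)^+d\pi^k_\gamma .
\end{equation}
\end{lemma}

\begin{proof}
The diffusion is recurrent, and its speed density is
\[
\varsigma(y)^{-2}\exp\Big(\int_1^y\frac{2(\nu-\gamma u)}{\varsigma(u)^2}du\Big)\cdot\exp\Big(\int_1^y\frac{2p_k(u)}{\varsigma(u)^2}du\Big).
\]
For any value of $\nu$, the part before the dot is integrable against $1+|y|$. Indeed, for large $|y|$ the product is bounded by a multiple of the absolute derivative of the first exponential, which is positive and decreasing in $|y|$.

The last factor tends to $1_{\{y>0\}}$ for $y\neq0$. It is at most $1$ for $y\le1$. For $y\ge1$, its effect is at most that of replacing $\nu$ by $\nu+\sup_kp_k(1)$. Dominated convergence gives the first assertion.

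For $x\ge x'$, comparison and Gronwall's inequality give $0\le\E y^x_t-\E y_t^{x'}\le e^{-\gamma t}(x-x')$. Integrating one starting point against $\pi_\gamma^k$ yields \eqref{contr}.
\end{proof}

The next proof uses convex comparison in the manner of Hajek \cite{H}. The Girsanov argument for convexity is that of El Karoui, Jeanblanc-Picqu\'e and Shreve \cite{EJS}.

\begin{lemma}\label{up}
Let $dU=\beta\,dt+\Sigma\,dB$ be a real It\^o process on $[0,\tau]$, where $B$ may be multidimensional and $U_0,\beta,\Sigma$ are square integrable. Put $m_t=\E|U_t|$, and suppose that
\[
\beta U\le\nu m|U|,\qquad|\Sigma|^2\le q(|U|,m).
\]
Then for every $\gamma>\gamma(\nu,q)$ we have $m_t\le Ke^{\gamma t}m_0$, where $K$ depends only on $\gamma,\nu,q$.
\end{lemma}

\begin{proof}
If $q_0=0$, then $q_1=0$ and the drift of $(U^2+\delta^2)^{1/2}$ is at most $\nu m+q_2\delta/2$. Let $\delta\to0$ and apply Gronwall's inequality.

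Let $q_0>0$. Choose $\varsigma$ as in Lemma \ref{pen}, smooth with bounded derivatives. For $\delta>0$, choose a smooth, convex, nonincreasing $p_\delta$ on $\R$, with bounded derivatives, such that
\[
p_\delta(y)=\delta^2\Big(\frac\gamma y+\frac{q(y)}{2y^3}\Big)\qquad(y\ge\delta).
\]
Since $p_\delta\ge q_0/(2\delta)$ on $(-\infty,0)$, Lemma \ref{pen} applies as $\delta\to0$.

The function $\varphi(t,x)=\E y_t^x$ is a classical solution of the Kolmogorov equation of \eqref{aux}. Differentiating the flow and applying Girsanov's theorem gives
\[
\varphi_x(t,x)=\E\exp\int_0^t\big(p_\delta'(\tilde y^x_r)-\gamma\big)dr,
\]
where $\tilde y^x$ solves \eqref{aux} with the additional drift $\varsigma\varsigma'$. Both $x\mapsto\tilde y^x_r$ and $p'_\delta$ are nondecreasing. Hence $0\le\varphi_x\le1$ and $\varphi_{xx}\ge0$.

Let $R=\max_{t\le\tau}e^{-\gamma t}m_t$ be attained at $t_*$. We may assume $R>0$. Set $\xi_t=U_t/(Re^{\gamma t})$ and $\zeta=(\xi^2+\delta^2)^{1/2}$. By It\^o's formula, the drift of $\zeta$ is at most
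\[
\nu-\gamma\frac{\xi^2}{\zeta}+\frac{\delta^2q(\zeta)}{2\zeta^3}=\nu-\gamma\zeta+p_\delta(\zeta),
\]
and its squared volatility is at most $q(\zeta)$. Thus $\varphi(t_*-t,\zeta_t)$ is a supermartingale. By \eqref{contr}, $\varphi(t,x)\le x+\int y^+d\pi_\gamma^\delta$ for $x\ge0$. Therefore
\[
1=\E|\xi_{t_*}|\le\E\varphi(t_*,\zeta_0)\le\frac{m_0}R+\delta+\int y^+d\pi^\delta_\gamma .
\]
Letting $\delta\to0$ gives $R\le m_0/(1-\bar\pi(\gamma))$, where $\bar\pi(\gamma)<1$ by Lemma \ref{root}.
\end{proof}

In the converse, the constant $c$ is independent of $\eps$. This is what allows us to reach the case $\chi=0$.

\begin{lemma}\label{low}
There is $c=c(\nu,q)>0$ such that, for every $\eps>0$, there are continuous deterministic functions $m(t)\ge ce^{(\gamma(\nu,q)-\eps)t}$ and $k(t)\ge0$, with $k$ bounded, for which the solution of
\begin{equation}\label{extremal}
dU=(\nu m+kU^-)dt+\sqrt{q(|U|,m)}\,dB,\qquad U_0=1,
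\end{equation}
satisfies $\E U_t\ge m(t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
If $q_0=0$, take $k=0$ and $m(t)=e^{\nu t}$. Let $q_0>0$. Choose $c_1,x_0>0$, independently of $\eps$, with
\[
\bar\pi(\gamma)\ge1+4c_1(1-\gamma/\gamma_*)\ \text{ on }[\gamma_*/2,\gamma_*],\qquad\int(y-x_0)^+d\pi_{\gamma_*/2}\le c_1 .
\]
Put $\gamma_t=\gamma_*\big(1-\frac12e^{-\gamma_*(t\wedge t_0)/2}\big)$, where $t_0$ is so large that $\gamma_*-\gamma_{t_0}\le\eps$.

Apply Lemma \ref{pen} with $\varsigma(y)=\sqrt{q(|y|)}$ and $p_j(y)=(j-\gamma)y^-$, $j\ge\gamma_*$. The drift is then $\nu-\gamma y^++jy^-$. The mean of $\pi^j_\gamma$ is nonincreasing in $\gamma$, so its convergence to the continuous function $\bar\pi$ is uniform on $[\gamma_*/2,\gamma_*]$. We can therefore fix $j$ such that
\[
\int y\,d\pi^j_{\gamma_t}\ge1+c_1e^{-\gamma_*t/2}\qquad(t\ge0).
\]
On $[0,\infty)$ the measure $\pi^j_\gamma$ is a multiple of $\pi_\gamma$ with factor at most one. Hence $\int(y-x_0)^+d\pi^j_{\gamma_t}\le c_1$.

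Let $dy=(\nu-\gamma_ty^++jy^-)dt+\varsigma(y)dB$ with $y_0=x_0$, and fix $t$. Since $r\mapsto\gamma_r$ is nondecreasing, $y$ dominates on $[0,t]$ the solution whose parameter is frozen at $\gamma_t$. By \eqref{contr},
\[
\E y_t\ge1+c_1e^{-\gamma_*t/2}-c_1e^{-\gamma_tt}\ge1 .
\]
Set $m(t)=x_0^{-1}\exp\int_0^t\gamma_rdr$ and $k(t)=j-\gamma_t$. Then $U=my$ solves \eqref{extremal} and $\E U\ge m$. Finally, $\gamma_r\ge\gamma_*-\eps-\frac12\gamma_*e^{-\gamma_*r/2}$, so $c=(ex_0)^{-1}$ works.
\end{proof}

\subsection{Well-posedness}

For a random variable $\xi$, write
\[
M\xi=|\xi|+\hE|\xi|+\E|\xi| .
\]
Direct computation gives
\begin{equation}\label{M}
M(M\xi)\le5M\xi,\qquad\|M\xi\|_{L^2}\le3\|\xi\|_{L^2},\qquad\E[|\eta|M\xi]=\E[|\xi|M\eta].
\end{equation}
The adjoint of a linearized backward equation has the form
\begin{equation}\label{adj}
d\Psi=(c\Psi+\hE[c_3\Psi])dt+c_4\Psi\,dW+(c_6\Psi+\hE[c_7\Psi])d\tW,\qquad c\le\lambda_2,\quad|c_i|\le\mu_i,
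\end{equation}
with bounded progressive coefficients.

\begin{proposition}\label{pair}
Let \textup{(A6)} hold. On $[s,t]$, let $\Psi$ solve \eqref{adj} with $\Psi_s\in L^2(\F_s)$. Let $dX=\beta\,dr+\Sigma\,dW+\widetilde\Sigma\,d\tW$ have square-integrable data and satisfy
\begin{gather*}
\beta X\le\lambda_1X^2+\rho_1|X|\E|X|,\\
|\Sigma|^2\le w_1^2X^2+w_2^2(\E|X|)^2,\qquad|\widetilde\Sigma|^2\le\kappa_1^2X^2+\kappa_2^2(\E|X|)^2 .
\end{gather*}
For each $\eps>0$ there is $K_\eps$, depending only on $\eps$ and the constants in \eqref{L0}, such that
\[
\E[|\Psi_r|MX_r]\le K_\eps e^{(\chi+\eps)(r-s)}\,\E[|\Psi_s|MX_s],\qquad s\le r\le t .
\]
\end{proposition}

\begin{proof}
Multiplying $X$ and $\Psi$ by deterministic exponentials, we may assume $\lambda_1=\lambda_2=0$. Put $\gamma_f'=\gamma_f+\eps/3$ and $\gamma_b'=\gamma_b+\eps/3$.

By Lemma \ref{up}, $\E|X_r|\le m_r:=Ke^{\gamma_f'(r-s)}\E|X_s|$. We may assume $m>0$. By It\^o's formula, $\xi=(X^2+m^2)^{1/2}$ has drift at most $Km$. Its $W$- and $\tW$-volatilities are bounded by $w_1\xi+w_2m$ and $\kappa_1\xi+\kappa_2m$.

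We next construct It\^o processes $\eta\ge|\Psi|$ and $n\ge\hE|\Psi|$ with the following properties:
\begin{itemize}
\item $\E\eta\le2\E n$ and $\eta_s+n_s\le KM\Psi_s$;
\item $n$ has drift at most $\gamma_b'n$, $W$-volatility at most $\mu_4n$, and no $\tW$-part;
\item $\eta$ has drift at most $Kn$, and volatilities at most $\mu_4\eta$ and $\mu_6\eta+\mu_7n$.
\end{itemize}

Suppose first that $\mu_4=0$. For almost every frozen path of $W$, the process $\Psi$ is driven by $\tW$ and satisfies the hypotheses of Lemma \ref{up} with $\nu=\mu_3$ and $q=(\mu_6x+\mu_7)^2$. So we take $n_r=Ke^{\gamma_b'(r-s)}\hE|\Psi_s|$ and $\eta=(\Psi^2+n^2)^{1/2}$. On $\{n_s=0\}$ both processes vanish.

Suppose instead that $\mu_7=0$, so that $\gamma_b=\mu_3$. Since $d\langle\Psi\rangle\le K\Psi^2dr$, the local time of $\Psi$ at zero vanishes. Take $\eta=|\Psi|$ and $n=\hE\eta$. By Tanaka's formula, $\eta$ has drift at most $\mu_3n$ and the required volatilities. The properties of $n$ follow because $\hE$ commutes with $W$-integrals and annihilates $\tW$-integrals.

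Let $a_1=\E[\xi\eta]$, $a_2=\E[\xi n]$ and $a_3=m\E n$. The product rule gives, almost everywhere,
\begin{align*}
a_1'&\le(w_1\mu_4+\kappa_1\mu_6)a_1+K(a_2+a_3),\\
a_2'&\le(w_1\mu_4+\gamma_b')a_2+Ka_3,\\
a_3'&\le(\gamma_f'+\gamma_b')a_3 .
\end{align*}
This system is triangular, with diagonal entries smaller than $\Lambda_*+\eps$. Hence $a=a_1+a_2+a_3$ satisfies $a(r)\le Ke^{(\Lambda_*+\eps)(r-s)}a(s)$. Finally, $\E[|\Psi_r|MX_r]\le a(r)$, and \eqref{M} gives $a(s)\le K\E[M\Psi_s\,MX_s]\le5K\E[|\Psi_s|MX_s]$.
\end{proof}

We now paste solutions on consecutive intervals, as in \cite{D,MWZZ}, but with decoupling maps that act on random variables. Call $\U:L^2(\F_t)\to L^2(\F_t)$ \emph{$L$-dominated} if
\[
|\U(\xi)-\U(\xi')|\le L\,M(\xi-\xi')\quad\text{a.s., for all }\xi,\xi'.
\]

\begin{lemma}\label{block}
Let \textup{(A1)--(A6)} hold and let $\eps,\tau>0$. There is $H\ge1$, independent of $\rho,\theta,L,s,t$, with the following property. Suppose that $0<t-s\le\tau$, that $\U$ is $L$-dominated with $L\ge1$, and that $HL\theta\le1$. Then for every $\xi\in L^2(\F_s)$, equation \eqref{MF} on $[s,t]$ with $X_s=\xi$ and $Y_t=\U(X_t)$ has a unique solution. If $t-s=\tau$, the map $\xi\mapsto Y_s$ is $L'$-dominated, where
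\[
L'=K_\eps e^{(\chi+\eps)\tau}L+H+HL^2\theta .
\]
\end{lemma}

\begin{proof}
Write $[V]_s=(\E[\int_s^t|V_r|^2dr\,|\,\F_s])^{1/2}$. Given $(\xi,V)$, solve the forward equation with input $V$. Then solve the backward equation with terminal value $\U(X_t)$. Call its solution $\mathcal V(\xi,V)$, and the value of its first component at $s$, $\mathcal Y(\xi,V)$. Proposition \ref{cond}, \eqref{mink} and \eqref{M} give a constant $H_0\ge1$ such that
\begin{equation}\label{comp}
|\Delta\mathcal Y|+[\Delta\mathcal V]_s\le H_0L\big(M\Delta\xi+\theta M[\Delta V]_s\big).
\end{equation}
If $10H_0L\theta\le1$, then $\mathcal V(\xi,\cdot)$ is a contraction in $L^2$. This proves existence and uniqueness.

Let $V,V'$ be the fixed points for $\xi,\xi'$. Applying $M$ to \eqref{comp} and absorbing the last term gives $M[\Delta V]_s\le10H_0L\,M\Delta\xi$. A second use of \eqref{comp} yields
\begin{equation}\label{one}
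|\mathcal Y(\xi,V)-\mathcal Y(\xi,V')|\le10H_0^2L^2\theta\,M\Delta\xi .
\end{equation}

It remains to compare the data $(\xi,V')$ and $(\xi',V')$, to which $\Delta$ now refers. Their forward inputs agree, so $\Delta X$ satisfies the hypotheses of Proposition \ref{pair}. Changing the arguments of $f$ one at a time, we write
\[
\Delta f=\lambda_2\Delta Y+h+c_3\hE\Delta Y+c_4\cdot\Delta Z+c_6\cdot\Delta\tZ+c_7\cdot\hE\Delta\tZ+\ell .
\]
Here $|c_i|\le\mu_i$ and $|\ell|\le(\mu_1+\mu_2)M\Delta X$. The process $h$ is square integrable, satisfies $h\Delta Y\le0$, and vanishes where $\Delta Y=0$.

Put $c^k=\max\{h/\Delta Y,-k\}$, with $0/0=0$. For $O\in\F_s$, let $\Psi^k$ solve \eqref{adj} with $c=\lambda_2+c^k$ and $\Psi_s^k=1_O\operatorname{sgn}\Delta Y_s$. It\^o's formula and the self-adjointness of $\hE$ give
\begin{equation}\label{dual}
\E[\Psi^k_s\Delta Y_s]=\E[\Psi^k_t\Delta Y_t]+\E\int_s^t\Psi^k(\ell+h-c^k\Delta Y)\,dr .
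\end{equation}
Since $c^k\le0$, the processes $\Psi^k$ are bounded in $L^2$ uniformly in $k$. Also $h-c^k\Delta Y\to0$ in $L^2$ by dominated convergence. Using $|\Delta Y_t|\le LM\Delta X_t$ and Proposition \ref{pair}, we obtain
\[
\E[1_O|\Delta Y_s|]\le K_\eps\Big(Le^{(\chi+\eps)\tau}+(\mu_1+\mu_2)\int_0^\tau e^{(\chi+\eps)r}dr\Big)\E[1_OM\Delta\xi].
\]
As $O$ is arbitrary, the corresponding bound holds almost surely. Add \eqref{one} and take $H$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and (ii)]
Divide $[0,T]$ at the points $T-\tau,T-2\tau,\ldots$, so that only the first interval may be shorter than $\tau$. The terminal map $\U_0(\xi)=g(\xi,\E\xi)$ is $L_0$-dominated with $L_0=\max\{\rho_8,\rho_9,3H\}$. We use Lemma \ref{block} to define maps $\U_k$ at the times $T-k\tau$.

If $\chi<0$, take $\eps=-\chi/2$ and choose $\tau$ with $K_\eps e^{\chi\tau/2}\le1/3$. For $\theta\le1/(3HL_0)$, every $\U_k$ is $L_0$-dominated.

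If $\chi\ge0$, choose $\tau$ with $K_\eps e^{(\chi+\eps)\tau}+2\le e^{(\chi+2\eps)\tau}$. If $HL_0e^{(\chi+2\eps)T}\theta\le1$, induction shows that $\U_k$ is $L_0e^{(\chi+2\eps)k\tau}$-dominated.

In either case, solving successively from time zero gives a solution on $[0,T]$. By backward induction, every solution satisfies $Y_{T-k\tau}=\U_k(X_{T-k\tau})$. Uniqueness then follows interval by interval. Replacing $\eps$ by $\eps/2$ gives (ii).
\end{proof}

\subsection{Equations without Solution}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
We use only the first coordinates of $W$ and $\tW$.

\emph{Step 1: an uncoupled system with large gain.} Fix $\eps>0$. We construct a linear forward equation satisfying (A1)--(A3) with $\theta=0$, an adjoint equation \eqref{adj}, and a function $\ell(x,\alpha)$ equal to $\mu_1x$ or $\mu_2\alpha$. Their solutions $X^*,\Psi^*$, started at $1$, will satisfy
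\begin{equation}\label{gain}
\E\big[\Psi_t^*\,\ell(X_t^*,\E X^*_t)\big]\ge c_*e^{(\chi-2\eps)t}\qquad(t\ge0),
\end{equation}
with $c_*>0$ independent of $\eps$. Write $\mathcal E$ for the stochastic exponential.

If $\Lambda_*=w_1\mu_4+\kappa_1\mu_6$, take
\[
X^*=e^{\lambda_1t}\mathcal E(w_1W+\kappa_1\tW),\qquad\Psi^*=e^{\lambda_2t}\mathcal E(\mu_4W+\mu_6\tW),\qquad\ell=\mu_1x .
\]

If $\Lambda_*=w_1\mu_4+\gamma_b$ and $\mu_4>0$, then $\gamma_b=\mu_3$ by (A6). Take
\[
X^*=e^{\lambda_1t}\mathcal E(w_1W),\qquad\Psi^*=e^{(\lambda_2+\mu_3)t}\mathcal E(\mu_4W),\qquad\ell=\mu_1x .
\]
Here $\hE\Psi^*=\Psi^*$, so \eqref{adj} holds with $c_3=\mu_3$.

In the remaining case $\Lambda_*=\gamma_f+\gamma_b$. Take $m,k$ from Lemma \ref{low} for the data defining $\gamma_f$, and solve
\[
dU=(\rho_1m+kU^-)dt+\sqrt{w_1^2U^2+w_2^2m^2}\,dW+\sqrt{\kappa_1^2U^2+\kappa_2^2m^2}\,d\tW,\qquad U_0=1 .
\]
This process has the law of the solution of \eqref{extremal}, so $\iota=m/\E U\in(0,1]$. Define the random linear coefficients
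\[
b=(\lambda_1-k1_{\{U<0\}})x+\rho_1\iota\alpha,\qquad
\sigma=\frac{w_1^2Ux+w_2^2m\iota\alpha}{\sqrt{w_1^2U^2+w_2^2m^2}},
\]
with $\sigma=0$ where the denominator vanishes. Define $\widetilde\sigma$ likewise with $\kappa_1,\kappa_2$. Conditions (A1) and (A2) are clear, and (A3) follows from the Cauchy--Schwarz inequality. The solution is $X^*=e^{\lambda_1t}U$.

Next take $U',m',k'$ from Lemma \ref{low} for the data defining $\gamma_b$, with $B=\tW$, and put $\iota'=m'/\E U'$. Since $\hE U'=\E U'$, the process $\Psi^*=e^{\lambda_2t}U'$ solves \eqref{adj} with
\[
c=\lambda_2-k'1_{\{U'<0\}},\quad c_3=\mu_3\iota',\quad c_4=0,\quad c_6=\mu_6\operatorname{sgn}U',\quad c_7=\mu_7\iota' .
\]
With $\ell=\mu_2\alpha$, inequality \eqref{gain} follows from Lemma \ref{low}.

\emph{Step 2: closing the loop.} Shift this construction to $[1,T]$, using the Brownian increments after time $1$. On that interval take the forward coefficients above, together with
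\[
f=cy+c_3\hat y+c_4z+c_6\tilde z+c_7\hat{\tilde z}+\ell(x,\alpha),\qquad g=0 .
\]
On $[0,1)$ take $b=\lambda_1x+\vartheta y$, $f=\lambda_2y$ and $\sigma=\widetilde\sigma=0$, where
\[
\vartheta=\frac1{c_0G},\qquad c_0=\int_0^1e^{(\lambda_1+\lambda_2)t}dt,\qquad G=\int_1^T\E[\Psi^*\ell(X^*,\E X^*)]\,dt .
\]
Then (A1)--(A5) hold with $\theta=\vartheta$. Choosing $\eps=1/(2T)$ in \eqref{gain} gives the required bound on $\vartheta$.

Suppose that a solution exists. Let $\mathcal K$ be generated by the increments after time $1$. The coefficients on $[1,T]$ are $\mathcal K$-measurable, and $\mathcal K$ is independent of $\F_1$. Hence $\E[X_t|\mathcal K]$ solves the same linear forward equation with initial value $\E X_1$, and so equals $(\E X_1)X_t^*$. The duality computation \eqref{dual} gives
\[
\E Y_1=\int_1^T\E[\Psi^*\ell(X,\E X)]\,dt=G\,\E X_1 .
\]
Taking expectations on $[0,1]$, we find
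\[
\E X_1=e^{\lambda_1}x+\vartheta c_0\,\E Y_1=e^{\lambda_1}x+\E X_1 .
\]
Thus $x=0$.

Conversely, let $x=0$ and $a\in\R$. On $[1,T]$ set $X=aX^*$, and solve the backward equation in the filtration of the increments. By independence, this is also a solution in $(\F_t)$, and $Y_1=Ga$ is deterministic. On $[0,1]$ set $Y_t=e^{\lambda_2(1-t)}Ga$ and $Z=\tZ=0$. The forward equation gives $X_1=\vartheta c_0Ga=a$. Every $a$ therefore yields a solution.
\end{proof}

\begin{remark}
(i) If $\chi>0$, we may instead fix $\eps<\chi/2$. The examples then have a fixed growth constant $\rho$, and their coupling still tends to zero exponentially in $T$.

(ii) The restriction to scalar states is needed. Suppose that $w_1$ is the only nonzero constant in \eqref{L0}, so that $\Lambda_*=0$. In the plane, let $J$ be the rotation through a right angle. The solution of $dX^*=\lambda_1X^*dt+w_1JX^*dW$ from a unit vector has norm $e^{(\lambda_1+w_1^2/2)t}$. Take $\ell=\mu_1\langle X^*/|X^*|,x\rangle$, and direct the coupling in Step 2 along the initial vector. This gives nonuniqueness with arbitrarily small coupling as soon as $\lambda_1+\lambda_2+w_1^2/2\ge0$.
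\end{remark}

\section{Applications}\label{sec:app}

We now use the notation of the inter-bank model in \cite[Example 1.1]{LNW}, which extends that of Carmona, Fouque and Sun \cite{CFS}. Bank $i$ observes $W_i$ and chooses $u_i$ in a nonempty closed interval $\Gamma$. Its state and cost are
\begin{align*}
dx_i&=[(A-a)x_i+Bu_i+ax^{(N)}+b]dt+[Cx_i+Du_i+\sigma]dW_i+[\widetilde Du_i+\widetilde\sigma]d\tW_i,\\
\mathcal J_i&=\tfrac12\E\Big\{\int_0^T[\epsilon(x_i-x^{(N)})^2+ru_i^2]dt+c(x_i(T)-x^{(N)}(T))^2\Big\}.
\end{align*}
Here $x_i(0)=x$, $x^{(N)}$ is the average state, $a,\epsilon,c\ge0$ and $r>0$. With $\mathbf P_\Gamma$ the projection onto $\Gamma$, the Hamiltonian consistency system is
\begin{equation}\label{CC}
\left\{\begin{aligned}
dz&=[(A-a)z+Bu+a\E z+b]dt+[Cz+Du+\sigma]dW+[\widetilde Du+\widetilde\sigma]d\tW,\\
dp&=-[(A-a)p+Ck-\epsilon(z-\E z)]dt+k\,dW+\widetilde k\,d\tW,\\
u&=\mathbf P_\Gamma\big[r^{-1}\hE(Bp+Dk+\widetilde D\widetilde k)\big],\qquad z_0=x,\qquad p_T=-c(z_T-\E z_T).
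\end{aligned}\right.
\end{equation}

\begin{theorem}\label{bank}
Assume $2A<\min\{a,2a-C^2\}$. There is $\theta_1>0$, depending only on $A,a,C,\epsilon,c$, such that \eqref{CC} has a unique solution for every $T$ and $\Gamma$ whenever $(B^2+D^2+\widetilde D^2)/r<\theta_1$.
\end{theorem}

\begin{proof}
Let $\delta>0$. Since $\mathbf P_\Gamma$ is $1$-Lipschitz, (A1)--(A6) hold with
\begin{gather*}
\lambda_1=\lambda_2=A-a,\quad\rho_1=a,\quad\mu_1=\mu_2=\epsilon,\quad\mu_4=|C|,\quad w_1=\sqrt{1+\delta}\,|C|,\\
\rho=|A-a|,\qquad\rho_8=\rho_9=\sqrt2\,c,\qquad\theta=\sqrt{1+\delta^{-1}}\,(B^2+D^2+\widetilde D^2)/r,
\end{gather*}
and the other constants zero. Then $\gamma_f=a$ and $\gamma_b=0$, so
\[
\chi=2(A-a)+\max\{a,\sqrt{1+\delta}\,C^2\}.
\]
This is negative for small $\delta$, and Theorem \ref{main}(i) applies.
\end{proof}

\begin{remark}
The condition in \cite[Theorem 4.1]{LNW} is $2A<a-3C^2$. Optimizing the constants in \eqref{L0} would give $2A<a-C^2$. The further gain comes from replacing $a+C^2$ by $\max\{a,C^2\}$. In particular, multiplicative noise with $C^2\le a$ requires no additional dissipativity. Theorem \ref{main}(iii) concerns the whole class (A1)--(A6); we do not claim that the condition is necessary for \eqref{CC} itself.
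\end{remark}

For $\Gamma=\R$, \cite[Theorems 3.5 and 3.6]{LNW} state that the solution of \eqref{CC} is given by a Riccati feedback of the filtered state, which is an $\eps$-Nash equilibrium with $\eps\to0$. This can fail when $\widetilde D\ne0$.

\begin{proposition}\label{ric}
Let $\Gamma=\R$, $A=a=b=C=D=\sigma=\epsilon=0$, $T=\widetilde D=\widetilde\sigma=c=1$ and $B,r>0$. Suppose that all banks use the feedback of \cite[Theorem 3.5]{LNW}. Then one bank can lower its cost, by an amount bounded away from zero uniformly in $N$, by using a constant control. For suitable $B,r$ and large $N$, the saving is an arbitrarily large fraction of its cost.
\end{proposition}

\begin{proof}
For these data, the Riccati system of \cite{LNW} has the solution $\Lambda=-P$, $\Phi=0$, where
\[
\dot P=\frac{B^2P^2}{r+P},\qquad P(1)=1.
\]
The filtered state equals its mean. The feedback therefore gives the deterministic, strictly decreasing control $\bar u=-P/(r+P)$.

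If bank $i$ instead uses a deterministic $u$ with $\int_0^1u=\int_0^1\bar u$, the drifts cancel in $x_i(1)-x^{(N)}(1)$. Hence
\[
2\mathcal J_i=r\int_0^1u^2dt+\Big(1-\frac1N\Big)^2\int_0^1(1+u)^2dt+\frac{N-1}{N^2}\int_0^1(1+\bar u)^2dt .
\]
The constant $u_0=\int_0^1\bar u\,dt$ thus saves at least $\frac r2\int_0^1(\bar u-u_0)^2dt>0$.

Fix $t_0\in(0,1)$ and take $r=e^{-B^2(1-t_0)}$. Integrating the equation for $P$ shows that $S=P/r$ satisfies
\[
\log S-1/S=B^2(t-t_0)-r.
\]
So $\bar u\to-1_{\{t>t_0\}}$ almost everywhere as $B\to\infty$. Letting first $N\to\infty$ and then $B\to\infty$, the costs of $\bar u$ and $u_0$ tend to $t_0/2$ and $t_0^2/2$. Since $t_0$ is arbitrary, the last assertion follows.
\end{proof}

\begin{remark}
In \cite{LNW}, the linear ansatz for $p$ is matched only after conditioning on $W$, which removes the filtering error. The correct weight of that error solves a separate Lyapunov equation, as Li, Wang, Xiong and Zhang \cite{LWXZ} show for a single controller. System \eqref{CC} is unaffected. In Proposition \ref{ric} it is solved by the constant control $u=-1/(1+r)$.
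\end{remark}

\section{Conclusions}\label{sec:con}

For scalar MF-FBSDEs satisfying (A1)--(A6) with $\mu_1,\mu_2>0$, an admissible coupling level independent of the horizon exists exactly when $\lambda_1+\lambda_2+\Lambda_*<0$. Otherwise, the same quantity is the exponential rate at which that level decays. The constant $\Lambda_*$ records three competing sources of growth: correlation of the forward and adjoint processes, correlation of their filters, and growth of their means, to which local time contributes. The threshold without (A6) remains open. In that case the observed noise can move the conditional law of the adjoint process while local time accumulates, and a single stationary law no longer describes the comparison used here.

\appendix
\section{Appendix}

Fix $s<t\le s+\tau$. Write $\|\zeta\|_s=(\E[\zeta^2|\F_s])^{1/2}$, and let $[V]_s$ be as in the proof of Lemma \ref{block}. We have
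\begin{equation}\label{mink}
[\hE V]_s\le\hE[V]_s,\qquad[\E V]_s\le\E[V]_s,\qquad\|M\zeta\|_s\le M\|\zeta\|_s ,
\end{equation}
where the operators on the right act on the random variables $[V]_s$ and $\|\zeta\|_s$. The same inequalities hold with a deterministic weight in the time integral.

To see this, split each Brownian path into its part before $s$ and its later increments. The four pieces are independent. The conditional norms are $L^2$ norms over the two later pieces, while $\hE$ integrates out the two pieces of $\tW$. Apply Jensen's inequality to the later piece and Minkowski's integral inequality to the earlier one. The argument for $\E$ is the same.

\begin{proposition}\label{cond}
Let \textup{(A1)--(A5)} hold. There is $K_\tau$, independent of $\rho,\theta,s,t$, such that two forward solutions with inputs $V,V'$ satisfy
\[
\|\Delta X_t\|_s+[\Delta X]_s\le K_\tau M\big(|\Delta X_s|+\theta[\Delta V]_s\big),
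\]
and two backward solutions with inputs $X,X'$ satisfy
\[
|\Delta Y_s|+[\Delta V]_s\le K_\tau M\big(\|\Delta Y_t\|_s+[\Delta X]_s\big).
\]
\end{proposition}

\begin{proof}
For some $K\ge1$, Young's inequality gives
\[
2\Delta X\Delta b+|\Delta\sigma|^2+|\Delta\widetilde\sigma|^2\le K|\Delta X|^2+K|\E\Delta X|^2+3\theta^2(|\Delta V|^2+|\hE\Delta V|^2).
\]
Let $J$ be $[\Delta X]_s$ computed with the weight $e^{-5K(r-s)}$. Put $S=M(|\Delta X_s|+\theta[\Delta V]_s)$. It\^o's formula, conditioning on $\F_s$ and \eqref{mink} give
\[
e^{-5K(t-s)}\|\Delta X_t\|_s^2+4KJ^2\le3S^2+K(\E J)^2 .
\]
Thus $J\le S+\frac12\E J$, and so $\E J\le2\E S\le6S$. Substituting this back proves the first estimate.

For the backward equation, Young's inequality gives, with a suitable $K$,
\[
2\Delta Y\Delta f\le K|\Delta Y|^2+\tfrac12(|\Delta Z|^2+|\Delta\tZ|^2)+\tfrac18|\hE\Delta V|^2+|\Delta X|^2+|\E\Delta X|^2 .
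\]
Now let $J$ be $[\Delta V]_s$ computed with the weight $e^{(K+1)(r-s)}$, and put $S=M(\|\Delta Y_t\|_s+[\Delta X]_s)$. As before,
\[
|\Delta Y_s|^2+\tfrac12J^2\le e^{(K+1)\tau}S^2+\tfrac18(\hE J)^2 .
\]
Hence $J\le K_\tau S+\frac12\hE J$. By \eqref{M}, $\hE J\le2K_\tau\hE S\le10K_\tau S$. Substituting this back proves the second estimate.
\end{proof}

\begin{thebibliography}{99}
\bibitem{A} F. Antonelli, Backward-forward stochastic differential equations, \emph{Ann. Appl. Probab.} 3 (1993), 777--793.
\bibitem{BZ} C. Bender and J. Zhang, Time discretization and Markovian iteration for coupled FBSDEs, \emph{Ann. Appl. Probab.} 18 (2008), 143--177.
\bibitem{BLP} R. Buckdahn, J. Li and S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, \emph{Stochastic Process. Appl.} 119 (2009), 3133--3154.
\bibitem{CD} R. Carmona and F. Delarue, Mean field forward-backward stochastic differential equations, \emph{Electron. Commun. Probab.} 18 (2013); arXiv:1211.4186.
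\bibitem{CFS} R. Carmona, J.-P. Fouque and L.-H. Sun, Mean field games and systemic risk, \emph{Commun. Math. Sci.} 13 (2015), 911--933.
\bibitem{DP} R. W. R. Darling and E. Pardoux, Backwards SDE with random terminal time and applications to semilinear elliptic PDE, \emph{Ann. Probab.} 25 (1997), 1135--1159.
\bibitem{D} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002), 209--286.
\bibitem{EJS} N. El Karoui, M. Jeanblanc-Picqu\'e and S. E. Shreve, Robustness of the Black and Scholes formula, \emph{Math. Finance} 8 (1998), 93--126.
\bibitem{FI} A. Fromm and P. Imkeller, Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs, arXiv:1310.0499.
\bibitem{H} B. Hajek, Mean stochastic comparison of diffusions, \emph{Z. Wahrsch. Verw. Gebiete} 68 (1985), 315--329.
\bibitem{HRT} K. Hu, Z. Ren and N. Touzi, On path-dependent multidimensional forward-backward SDEs, arXiv:2201.05016.
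\bibitem{HHN} Y. Hu, J. Huang and T. Nie, Linear-quadratic-Gaussian mixed mean-field games with heterogeneous input constraints, \emph{SIAM J. Control Optim.} 56 (2018), 2835--2877.
\bibitem{LNW} M. Li, T. Nie and Z. Wu, Linear-quadratic large-population problem with partial information: Hamiltonian approach and Riccati approach, arXiv:2203.10481, March 2022.
\bibitem{LWXZ} X. Li, G. Wang, J. Xiong and H. Zhang, Weak closed-loop solvability of linear quadratic stochastic optimal control problems with partial information, arXiv:2409.16924.
\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, \emph{Ann. Appl. Probab.} 25 (2015), 2168--2214.
\bibitem{PT} E. Pardoux and S. Tang, Forward-backward stochastic differential equations and quasilinear parabolic PDEs, \emph{Probab. Theory Related Fields} 114 (1999), 123--150.
\end{thebibliography}

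\end{document}
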